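# One Phantom Downvote: Lifting the Curse of Exploration with Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a content platform whose users pay a cost to contribute and are rewarded with exposure. Liu and Ho (2018) argued that every standard bandit algorithm attracts a flood of poor content on such a platform, and they proposed dropping contributions at random. We ask whether Thompson sampling, which is already randomized, can deter the flood by itself.

The answer depends sharply on the prior. Suppose that a fraction $\Theta(x^\beta)$ of users have quality at least $1-x$, and that the platform uses the prior $\mathrm{Beta}(1,b)$. If $b\le\max\{1,\beta\}$, every equilibrium has linear regret and linearly many contributions. Otherwise both are polynomially sublinear in every equilibrium. For uniform qualities, hidden vote records and $b\ge1.9$, the regret is $T^{1-1/b+o(1)}$. Thus one phantom downvote per contribution reduces the regret from linear to $T^{1/2+o(1)}$. The choice $b=1.9$ gives $T^{9/19+o(1)}$, which no algorithm can achieve if users always contribute.

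## Introduction

Q&A forums and review sites learn which content is good by showing it to visitors. The same displays are what contributors compete for, so a platform that explores every new item also pays for every new item. Liu and Ho (2018) call this the *curse of exploration*. Their Lemma 3 states that no algorithm with logarithmic regret on finite instances can keep the number of contributions at $o(T/\log T)$. Their remedy, `Rand_UCB`, admits the contribution of round $t$ with probability of order $1/t$ and discards it otherwise.

Discarding is expensive. Only $O(\log T)$ users win the admission lottery in expectation. With uniform qualities, the best of them falls short of the best possible quality by $\Omega(1/\log T)$ on average.

In this paper, we ask whether a standard randomized algorithm can do without the extra lottery. We consider Thompson sampling with a fixed $\mathrm{Beta}(1,b)$ prior, written $\mathsf{TS}(b)$. It never discards an arm, and it does not use the horizon, the costs or the arrival times. The usual version is $\mathsf{TS}(1)$, and $\mathsf{TS}(2)$ simply starts each arm with one downvote.

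We determine exactly which values of $b$ suffer from the curse. When the prior is pessimistic enough, a new arm receives almost no exposure unless it wins an implicit lottery with polynomially small odds. The prize is large for excellent content and small for poor content, so users sort themselves. In particular, the impossibility claim of Liu and Ho does not hold as stated.

For uniform qualities, with regret measured against quality 1, the picture is as follows.

| Algorithm | Users | Regret | Source |
|---|---|---|---|
| `Rand_UCB` | any | $\Omega(T/\log T)$ | above |
| best possible | always contribute | $\Omega(\sqrt T)$ | Berry et al. (1997) |
| $\mathsf{TS}(b)$, $b>1$ | always contribute | $T^{1-o(1)}$ | Lemma 11 |
| $\mathsf{TS}(1)$ | strategic | $\Theta(T)$ | Theorem 2 |
| $\mathsf{TS}(2)$ | strategic, public votes | at most $T^{3/4+o(1)}$ | Theorem 9 |
| $\mathsf{TS}(b)$, $b\ge1.9$ | strategic, hidden votes | $T^{1-1/b+o(1)}$ | Theorem 10 |

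The third row shows that pessimism alone gives no polynomial saving. The saving comes from the users' response to it.

## Related Work

Our model is that of Liu and Ho (2018), with one display slot. Ghosh and Hummel (2013) and Hu et al. (2023) study creators who choose their quality in response to a learning algorithm. The idea that a demanding test deters poor applicants appears in Bates et al. (2022).

Without incentives, the optimal regret for infinitely many uniform Bernoulli arms is $(1+o(1))\sqrt{2T}$ (Berry et al. 1997; Bonald and Proutière 2013). Bayati et al. (2020) attain this order up to logarithms by subsampling arms. Ghalme et al. (2021) and Zheng, Xu, and Yang (2026) study arms that arrive exogenously. The former point out that the regret of Liu and Ho ignores discarded arms.

Zhao et al. (2026) use data-dependent pessimistic priors to limit the exposure of new items in a deployed system. They do not analyze entry incentives.

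Our main tool adapts the exponential embedding of urn processes (Athreya and Karlin 1968; Rubin's construction in Davis 1990). Oliveira and Spencer (2005) use its explosion times to study superlinear preferential attachment. Here the process also depends on the votes, and its participants enter strategically.

## Setting

**User and content models.** There are rounds $t=1,\dots,T$. User $t$ has a type $(q_t,c_t)$, consisting of a quality $q_t\in[0,1]$ and a cost $c_t\in[\underline c,\overline c]$, where $\underline c>0$. Types are i.i.d. We call $x_t=1-q_t$ the *gap* and assume that, for some $\beta>0$,
$$\Phi(x):=\Pr[x_t\le x]=\Theta(x^\beta),\qquad 0<x\le1 .$$

In round $t$ the platform displays one previously contributed arm, if there is any. The arm receives a downvote with probability equal to its gap, and an upvote otherwise. User $t$ then decides whether to contribute arm $t$. Contributing pays $N_t-c_t$, where $N_t$ is the total number of displays of her arm. Declining pays 0.

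She knows her type, $t$, $T$, the type distribution, the algorithm and a record $\mathcal H_t$. We consider two kinds of record.

- *Hidden votes:* $\mathcal H_t$ consists of the arrival times and true qualities of all earlier contributions.
- *Public votes:* $\mathcal H_t$ also contains all displays and votes so far.

An equilibrium is a Bayes–Nash equilibrium, possibly mixed. One exists by backward induction. Results apply to both kinds of record unless stated otherwise.

**Objective of the platform.** Let $\mathsf{Regret}(T)$ be the expected sum of the displayed gaps, counting 1 for an empty slot. This dominates the regret against the best contributed arm. It exceeds the regret against the best arm that *could have been* contributed so far by $O(\log T+T^{1-1/\beta})$, which is of lower order in all our results. We also count contributions. Constants may depend on $b$ and on the type distribution.

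## A Warm-Up Setting: Finitely Many Arms

We write Thompson sampling (Thompson 1933) in terms of gaps.

**Algorithm $\mathsf{TS}(b)$.** In each round, an arm with $k$ displays and $f$ downvotes draws a sample $Y\sim\mathrm{Beta}(b+f,\,k-f+1)$. The arm with the smallest sample is displayed.

The smallest sample in round $r$ is the *level* $M_r$. We set $M_r=1$ if there are no arms. We first confirm that the algorithm is standard in the sense of Liu and Ho. Omitted proofs are in the supplementary materials.

**Lemma 1.** *For every $b>0$, $\mathsf{TS}(b)$ has regret $O(\log T)$ against the best arm of any fixed finite Bernoulli instance.*

Such an algorithm displays an arm of quality $q$ at least about $\ln T/\mathrm{KL}(q,q^*)$ times, where $q^*$ is the best quality (Lai and Robbins 1985). The argument for the curse treats the denominator as a constant. On a growing platform, however, $q^*$ can be $1-T^{-\Omega(1)}$. The denominator is then itself of order $\ln T$, which leaves room for deterrence.

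## A Bandit Approach

### The curse of exploration

The curse is real when the prior is not pessimistic enough. This includes the uniform prior, and also a $\mathrm{Beta}(1,b)$ prior that equals the true quality distribution.

**Theorem 2.** *If $b\le\max\{1,\beta\}$, then in every equilibrium of $\mathsf{TS}(b)$ the regret and the expected number of contributions are $\Theta(T)$.*

### A clock for Thompson sampling

Let $G_{k,f}$ be the distribution function of the sample, and let $H_{k,f}=-\ln(1-G_{k,f})$. Both increase in $k$ and decrease in $f$. Put $w_k=\binom{k+b}{k}\sim k^b/\Gamma(b+1)$. Bounding the factor $(1-z)^{k-f}$ in the Beta density gives
$$(1-y)^{k-f}\ \le\ \frac{G_{k,f}(y)}{\binom kf\frac{w_k}{w_f}\,y^{b+f}}\ \le\ 1. \tag{1}$$

Give each user $j$ an independent *tape*, unseen by the users. It consists of $\mathrm{Exp}(1)$ budgets $e_{j,0},e_{j,1},\dots$ and uniform variables $U_{j,1},U_{j,2},\dots$, all independent. Her $k$-th vote is a downvote if $U_{j,k}\le x_j$. We run the algorithm from the tapes as follows.

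- After $k$ displays, arm $j$ starts on budget $e_{j,k}$.
- Its sample in a round is $H_{k,f}^{-1}$ of its remaining budget.
- In round $r$, every arm spends $H_{k,f}(M_r)$. The displayed arm thus exhausts its budget.

By memorylessness, the remaining budgets are i.i.d. $\mathrm{Exp}(1)$ given the past levels, displays and votes. So this process is exactly $\mathsf{TS}(b)$.

From now on let $b>1$. Define the *clock* and the *incubation period* of arm $j$ by
$$\Lambda(t,r]=\sum_{t<s\le r}M_s^{\,b},\qquad Z_j=\sum_{k\ge0}\frac{e_{j,k}}{w_k}<\infty .$$
Let $R_j(t)$ be the same sum as $Z_j$, taken over the unspent budgets after round $t$. Thus $R_j(j)=Z_j$. At small levels, an arm without downvotes spends about $w_kM_r^b$ per round. Hence $R_j$ falls at the speed of the clock, and the arm's exposure explodes as $R_j$ nears zero.

**Conventions.** An event is *negligible* if its probability is $T^{-\omega(1)}$. We discard such events without further mention. By Markov's inequality they stay negligible given a user's information, except on a negligible set of values of that information. We ignore the rounding of powers of $T$. Put
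$$L=\ln T,\qquad \ell=\lceil e^{L^{2/3}}\rceil,\qquad S=\lceil L^{\,b+2+(6b+2)/(b-1)}\rceil .$$
We write $X\lesssim X'$ for $X\le X'+O(L^{-b})$.

Under any strategies, Bernstein bounds for binomial and Beta variables show that every sample $Y$ of an arm $j$ with $k$ displays satisfies
$$|Y-x_j|\le x_j/L+L^4/(k+1). \tag{2}$$
Likewise $e_{j,k}\le\ln^2(T+k)$ for all $j$ and $k$.

We use de Bruijn's Tauberian theorem (Bingham, Goldie, and Teugels 1987, §4.12). It says that if $Z\ge0$ and $-\ln\mathbb Ee^{-sZ}\sim Cs^{1/b}$ as $s\to\infty$, with $C>0$ and $b>1$, then $-\ln\Pr[Z\le\tau]\sim\kappa\tau^{-1/(b-1)}$ as $\tau\to0$, for some $\kappa>0$. It applies to $Z_j$ because $\sum_k\ln(1+s/w_k)\sim Cs^{1/b}$, by comparison with an integral. Setting $\lambda_a=(\kappa/(aL))^{b-1}$, we obtain
$$\Pr[Z_j\le(1+o(1))\lambda_a]=T^{-a+o(1)}, \tag{3}$$
uniformly for $a$ in compact subsets of $(0,\infty)$. Note that $L^{-b}=\Theta(\lambda_a/L)$, and that $2\lambda_a=\lambda_{ga}$ for $g=2^{-1/(b-1)}$.

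**Definition 3.** A round is *calm* if its level is at most $S^{-2}$. An interval $(t,r]$ is *$a$-quiet* if its rounds are calm and $\Lambda(t,r]\le(1+o(1))\lambda_a$. Let $D_j$ be the largest $k<S$ with $\sum_{m<k}e_{j,m}/w_m\le L^{(1-b)/2}$. Arm $j$ *takes off* if it is displayed more than $D_j$ times.

The next lemma says that a slow clock acts like random dropping.

**Lemma 4.** *We have $\mathbb ED_j=O(L^{(1-b)/2})$. Let arm $j$ be contributed, and let $(t,r]$ be calm with $t\ge j$.*

*(a) $R_j(t)-R_j(r)\lesssim\Lambda(t,r]$. If $j$ has $S$ displays by round $r$, then $R_j(t)\lesssim\Lambda(t,r]$.*

*(b) If $t=j$, $\Lambda(j,r]=O(L^{1-b})$, and $j$ takes off by round $r$, then $Z_j\lesssim\Lambda(j,r]$.*

By (3), an arm that arrives in an $a$-quiet interval takes off during it only on an event of probability $T^{-a+o(1)}$ determined by its own tape. In the other direction, one excellent arm slows the clock, unless its early votes are unusually bad.

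**Lemma 5.** *Let $y=T^{-\Theta(1)}$. There is a property of $(U_{i,k})_k$, called being $y$-lucky, that fails with probability at most $y^{1-1/b}T^{o(1)}$ and for which the following holds. Let arm $i$ be contributed, let $x_i\le y$, and let $ry^b=O(L^{1-b})$.*

*(a) If $i$ is $y$-lucky, all rounds after $i+\ell$ are calm. Moreover, $\Lambda(t,r]\lesssim R_i(t)+ry^b$ whenever $t\ge i$ and $(t,r]$ is calm.*

*(b) In any case, $\Lambda(i,r]$ is bounded by a function of the tape of $i$ whose mean is $T^{o(1)}$.*

### Incentive properties of $\mathsf{TS}(b)$

It remains to show that excellent users contribute. The difficulty is that later users see a contribution and may react to it. We therefore bound exposure against *every* later behavior.

Let $b>\max\{1,\beta\}$. Call $(\nu,\alpha,\theta)$ *admissible* if $0<\nu\le1$ and
$$\frac\beta b<\frac\alpha\nu<1-\frac{(1-\beta)_+}{b},\qquad 1-\frac\beta b<\frac\theta\nu<1 .$$
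Such triples exist for every $\nu$. Fix one, and put $n=T^\nu$ and $\bar x=(\lambda_\theta/n)^{1/b}$.

A user is a *contender* if her gap is at most $\bar x$, and *excellent* if it is at most $\bar x/L$. Let $i_1$ be the first contender who contributes. Let $V_t$ be the event that either no contender has contributed before $t$, or both of the following hold:

- $i_1\le t-\ell$, and $i_1$ is $\bar x$-lucky;
- every contributed contender $j<t$ has $R_j(t)>\lambda_\theta$.

Round $t$ is *closed* if, given $\mathcal H_t$ and that user $t$ is excellent, she declines with probability at least $1/2$.

**Theorem 6.** *Let $t\le T^\alpha$. Whatever later users do, an excellent user $t$ who contributes has expected exposure at least $T^{\nu-\theta-o(1)}\Pr[V_t\mid\mathcal H_t]-o(1)$. Hence, in equilibrium, a closed round has $\Pr[V_t\mid\mathcal H_t]\le T^{\theta-\nu+o(1)}$.*

So either excellent users keep entering, or an existing contender is very likely to take off. Both cases slow the clock.

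**Lemma 7.** *In every equilibrium there are a random round $\sigma\in[1,T^\alpha]\cup\{\infty\}$ and an event $\mathcal B\subseteq\{\sigma<\infty\}$ with the following properties.*

*(a) If $\nu\beta/b<u\le\alpha$ and $\sigma\ge T^u$, then $(T^u,n]$ is $(u-\nu\beta/b)$-quiet. This is uniform for $u$ bounded away from $\nu\beta/b$.*

*(b) Suppose that $\sigma<\infty$ and $\mathcal B$ does not occur. Then some contributed contender $j<\sigma$ has $R_j(\sigma)\le\lambda_\theta$, all rounds after $\sigma$ are calm, and $\Lambda(\sigma,r]\lesssim(1+r/n)\lambda_\theta$ for $r\le n$.*

*(c) The event $\{\sigma=t\}$ is determined by $\mathcal H_t$, and $\mathcal B$ involves only users before $\sigma$. We have*
$$\Pr[\mathcal B]\le T^{-\mu+o(1)},\qquad \mu=\min\{\nu-\theta,\ \nu(b-1)/b^2\}.$$
*With hidden votes, this also holds conditionally on all types and decisions.*

*(d) For $u>\nu\beta/b$, we have $\mathbb E\sum_{T^u<r\le n}M_r\le n^{1-1/b}T^{o(1)}$.*

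## Performance Analysis of $\mathsf{TS}(b)$

**Regret analysis.** If user $j$ contributes, let $h_j$ be the probability that her arm takes off, given her information and decision. Otherwise let $h_j=0$.

**Lemma 8.** *For $b>1$, every equilibrium satisfies*
$$\mathsf{Regret}(T)\le4\,\mathbb E\sum_rM_r+3L^5\sum_j\mathbb E\big[h_j\mathbf 1\{x_j\le L^6h_j\}\big]+o(1).$$

*Proof.* Let $N_j'$ count the displays of arm $j$ after its first $\lceil L^5/x_j\rceil$. By (2), each of them has $x_j\le2M_r$. So $\sum_jx_jN_j'$ plus the number of empty rounds is at most $2\sum_rM_r$. Also,
$$N_j\le D_j+(2L^5/x_j)\,\mathbf 1\{j\text{ takes off}\}+N_j' .$$
Write $\mathbb E_j$ for the expectation given a contributor's information and decision. In equilibrium, $\mathbb E_jN_j\ge\underline c\ge4\,\mathbb ED_j$ for large $T$. If $x_j>L^6h_j$, the middle term also has mean at most $\underline c/4$. Absorbing the small terms into the left side gives
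$$x_j\mathbb E_jN_j\le2x_j\mathbb E_jN_j'+3L^5h_j\mathbf 1\{x_j\le L^6h_j\}.$$
Sum over the contributors. □

**Theorem 9.** *If $b>\max\{1,\beta\}$, there is $\delta>0$ such that, in every equilibrium of $\mathsf{TS}(b)$, the regret and the expected number of contributions are $O(T^{1-\delta})$. For $\beta=1$ and $b=2$, the regret is at most $T^{3/4+o(1)}$.*

*Proof.* Apply Lemma 7 with $\nu=1$. Outside $\mathcal B$, the interval $(T^\alpha,T]$ is $a$-quiet for $a=\min\{\alpha-\beta/b,\,g\theta\}$. By Lemma 4, $\mathbb Eh_j\le T^{-\min\{a,\mu\}+o(1)}$ for $j>T^\alpha$. Lemmas 7(d) and 8 give
$$\mathsf{Regret}(T)\le T^{o(1)}\big(T^\alpha+T^{1-1/b}+T^{1-\min\{a,\mu\}}\big).$$
For $\beta=1$ and $b=2$, take $\alpha=\theta=3/4$.

A contribution with gap above $z$ adds at least $\underline c\,z$ to the regret in expectation. The expected number of contributions is therefore at most $T\Phi(z)+\mathsf{Regret}(T)/(\underline c\,z)$. Take $z=(\mathsf{Regret}(T)/T)^{1/(\beta+1)}$. □

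Theorems 2 and 9 together classify all $b,\beta>0$, including the boundary. When $\beta=1$, as for uniform qualities, we can also identify the exponent.

**Theorem 10.** *Let $\beta=1$ and $b>1$. Every equilibrium of $\mathsf{TS}(b)$ has regret at least $T^{1-1/b-o(1)}$. If votes are hidden and $b\ge1.9$, every equilibrium has*
$$\mathsf{Regret}(T)=T^{1-1/b+o(1)} .$$

**The role of incentives.** These guarantees fail if users ignore their costs.

**Lemma 11.** *Let $\beta=1$ and $b>1$. If every user contributes, $\mathsf{TS}(b)$ has regret $T^{1-o(1)}$.*

## Discussions

Our results concern one display slot and quality distributions that reach 1. They are asymptotic, and the $o(1)$ terms in our proofs decay slowly.

Two quantitative questions remain open. With public votes, we place the exponent of $\mathsf{TS}(2)$ only between $1/2$ and $3/4$. The obstacle is that users may see a contender receive an early downvote and then enter in large numbers. With hidden votes, we do not know the exponent for $1<b<1.9$, and we do not claim that $9/19$ is optimal.

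## Conclusion

The curse of exploration does not follow from logarithmic regret on finite instances. For $\mathsf{TS}(b)$ it occurs exactly when $b\le\max\{1,\beta\}$. Above this threshold, the algorithm's own randomness screens contributors in every equilibrium.

## Supplementary materials

### Proof of Lemma 1

We follow the decomposition of Agrawal and Goyal (2013). Let $x$ be the best gap, and fix $x<y'<y$ with $y$ below all suboptimal gaps. After $C\ln T$ displays, for large $C$, a suboptimal arm samples below $y$ with probability $O(T^{-2})$. So suboptimal arms win $O(\log T)$ rounds with $M_r\le y$ in expectation.

Fix a best arm, and write $G=G_{k,f}(y)$ for its state after $k$ displays. Whenever all other samples exceed $y$, it wins with a sample below $y$ with probability $G$. So the expected number of rounds with $M_r>y$ in this state is at most $(1-G)/G$.

Let $p(z)=z^f(1-z)^{k-f}$. Restricting the integral for $G$ to an interval of length $\Theta(1/(k+1))$ at $y'$ gives
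$$\frac{1-G}{G}\le O(k+1)\int_y^1\frac{p(z)}{p(y')}\,dz .$$
For $z\ge y$,
$$\mathbb E\,\frac{p(z)}{p(y')}=\Big(1-\frac{(z-y')(y'-x)}{y'(1-y')}\Big)^k\le e^{-\Omega(k)}.$$
The sum over $k$ is therefore finite. □

### Proof of Theorem 2

The tapes and (1) are valid for all $b>0$. Fix an integer $m>4\overline c$ and small constants $\varepsilon,\gamma>0$. Put $t_0=\gamma T$ and $J=\sum_{t_0<r\le T}1/r$.

Suppose that a user $t\le t_0$ contributes, and condition on her type. Call round $r$ *blocked* if another arm wins it with $M_r\le y_r:=(\varepsilon/r)^{1/b}$. Let $X$ be the sum of $1/r$ over the blocked rounds $r>t_0$. We claim that $\mathbb EX\le J/32$ if $\varepsilon$ is small and $J\ge1$, whatever the other users do.

If $b\le1$, then $G_{k,f}(y)\le w_ky^b\le(k+1)y^b$. Summing over the arms, round $r$ is blocked with probability at most $2\varepsilon$.

If $1<b\le\beta$, fix a constant $k^*$ and distinguish three kinds of winner.

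*No downvotes and $k\ge k^*$.* Each arm has at most $\rho=\mathbb E[(1-x)^{k^*}/x]$ such displays in expectation. They contribute at most $\sum_j\rho/\max\{j,t_0\}\le2\rho J$. Since $\beta>1$, we have $\mathbb E[1/x]<\infty$, so $\rho\to0$ as $k^*\to\infty$.

*No downvotes and $k<k^*$.* Such an arm blocks round $r$ with probability at most $w_{k^*}\varepsilon$.

*At least one downvote.* For an arm with gap $x$, applying (1) at $y$ and at $x/2$ gives
$$G_{k,f}(y)\le(2y/x)^{b+f}(1-x/2)^{-(k-f)}.$$
Here $k-f$ is at most the number $s_f$ of upvotes before downvote $f+1$. This is a sum of $f+1$ independent geometric variables, so $\mathbb E(1-x/2)^{-s_f}\le2^{f+1}$. Summing over $f\ge1$, the supremum of $G_{k,f}(y)$ over the arm's states with $f\ge1$ has mean $O(\min\{1,(y/x)^{b+1}\})$. Since $\Phi(x)=O(x^b)$, the average over $x$ is $O(y^b)$. So such arms block round $r$ with probability $O(\varepsilon)$.

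Choosing $k^*$ and then $\varepsilon$ proves the claim. Now choose $\gamma$ so that $\varepsilon J/2>4m$.

By Markov's inequality, records $\mathcal H_t$ of total probability at least $1/2$ satisfy $\Pr[X>J/4\mid\mathcal H_t]\le1/4$. Take such a record and a gap $x_t\le1/(4m)$. With probability at least $1/4$, we have $X\le J/4$, her first $m$ votes are upvotes, and $\sum_{k<m}e_{t,k}\le4m$.

On this event she gets at least $m$ displays. Otherwise $H_{k,0}(y)\ge y^b$ would give $\Lambda(t_0,T]\le4m$, while the unblocked rounds give $\Lambda(t_0,T]\ge\varepsilon(J-X-m/t_0)>4m$. Her expected exposure is thus at least $m/4>\overline c$, so she contributes.

Choose $z>0$ with $\Phi(z)<\Phi(1/(4m))$. In expectation, $\Omega(T)$ users with gaps in $(z,1/(4m)]$ contribute. Each adds at least $z\underline c$ to the regret. □

### Proof of Lemma 4

For each fixed $k$ we have $\Pr[D_j\ge k]=O(L^{k(1-b)/2})$. Also $\mathbb ED_j\le k\Pr[D_j\ge1]+S\Pr[D_j\ge k]$. A large constant $k$ gives the first claim.

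For $k<S$ and $z\le S^{-2}$, (1) gives
$$H_{k,f}(z)\le H_{k,0}(z)=(1+O(1/S))\,w_kz^b. \tag{4}$$
So, before the $S$-th display, a calm round $s$ lowers $R_j$ by at most $(1+O(1/S))M_s^b$. Since $Z_j=O(L^2)$, the accumulated error is $O(L^2/S)=O(L^{-b})$. After $S$ displays, $R_j=O(L^2S^{1-b})=O(L^{-b})$. This proves (a).

For (b), suppose that the arm has $k<S$ displays. By (a), $\sum_{m<k}e_{j,m}/w_m\le Z_j-R_j(r)=O(L^{1-b})$, so $k\le D_j$. An arm that takes off therefore has $S$ displays, and (a) applies. □

### Proof of Lemma 5

**Step 1: the level does not jump.** Let $y_0=\ell^{-1/(2b)}$. We claim that round $r$ is calm if at most $\ell^{2/3}$ of the preceding $\ell$ rounds have level above $y_0$. Call the other rounds of this window *low*.

Suppose that an arm with at least $S^3$ displays wins a low round. By (2), its gap is $o(S^{-2})$, and so is its sample in round $r$.

Otherwise, at least $\ell/(2S^3)$ distinct arms win a low round and win no other kind of round in the window. For $k<S^3$ and $f\ge\sqrt L$, (1) gives $G_{k,f}(y_0)\le w_k(S^3y_0)^f=T^{-\omega(1)}$. So each of these arms has $f\le\sqrt L+1$ in round $r$. Each independently samples below $S^{-2}$ with probability at least $G_{f,f}(S^{-2})=S^{-2(b+f)}=\ell^{-o(1)}$. The event that none does is negligible.

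**Step 2: luck.** Put $k_0=\lceil y^{-1/b}\rceil$ and $k_1=\lceil L^5/y\rceil$. Let
$$\bar f_k=\#\{m\le k:U_{i,m}\le y\},\qquad Q_k=y^b/G_{k,\bar f_k}(y).$$
Call $i$ *$y$-lucky* if $\bar f_{k_0}=0$ and $\sum_{k_0\le k<k_1}Q_k\le1/\ell$.

Outside a negligible event, $\bar f_{k_1}\le2L^5$. By (1), $G_{k,f}(y)\ge(w_k/w_f)\,y^b\Pr[\bar f_k=f]$. Therefore
$$\mathbb E[Q_k;\ \bar f_k\le2L^5]\le\sum_{f\le2L^5}w_f/w_k=L^{O(1)}/w_k. \tag{5}$$
By Markov's inequality, luck fails with probability at most $k_0y+\ell L^{O(1)}k_0^{1-b}=y^{1-1/b}T^{o(1)}$. For a lucky arm, (1) also gives $Q_k\le2/w_k$ for $k\le k_0$.

**Step 3: the clock.** Let *stage $k$* be the set of rounds that arm $i$ begins with $k$ displays. Rounds with level at most $(1+2/L)y$ add at most $ry^b+O(L^{-b})$ to $\Lambda(i,r]$. By (2), they include all rounds of the stages $k\ge k_1$.

Consider a round of stage $k<k_1$ with level $z>y$. By (2), $z=O(L^5/(k+1))$. Let $z_0=\max\{y,\min\{z,1/(k+1)\}\}$, so that $1\le z/z_0=O(L^5)$. Either $z_0=y$ or $(1-z_0)^k\ge1/e$. In both cases (1) gives
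$$H_{k,f}(z)\ge G_{k,f}(z_0)\ge e^{-1}(z_0/y)^b\,G_{k,f}(y).$$
The arm has $f\le\bar f_k$, and it spends $O(L^2)$ during the stage. So these rounds add $O(L^{5b+2})\,Q_k$ to the clock. Summing over $k$ and using (5) proves (b).

For a lucky arm this sum is $L^{O(1)}$. Hence at most $L^{O(1)}\sqrt\ell\le\ell^{2/3}$ rounds after $i$ have level above $y_0$. By Step 1, all rounds after $i+\ell$ are calm.

The stages $k\ge S$ account for only $O(L^{5b+2}(S^{1-b}+1/\ell))=O(L^{-b})$ of the sum. In the stages $k<S$ the arm has no downvotes. By (4), their calm rounds after $t$ add at most $(1+O(1/S))R_i(t)\lesssim R_i(t)$. This proves (a). □

### Proof of Theorem 6

Put $\tau=\lambda_\theta$, $\xi=1/\ln L$ and $d_j=S+(L^5/x_j)\mathbf 1\{x_j>\bar x\}$. Then
$$d_j\le n^{1/b}T^{o(1)},\qquad \mathbb Ed_j\le n^{(1-\beta)_+/b}T^{o(1)}.$$
Admissibility of $\alpha$ and Bernstein's inequality give $\sum_{j\le t+\ell}d_j\le\xi n/20$. Let $W$ be the intersection of three events:

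1. User $t$ is $(\bar x/L)$-lucky, and $Z_t\le(1-\xi)\tau$.
2. No user in $(t,t+\ell]$ is a contender, and every contender $j\in(t,n]$ has $Z_j>\tau$.
3. $\sum_{t+\ell<j\le n}\big(D_j+d_j\mathbf 1\{Z_j\le\tau\}\big)\le\xi n/20$.

The first has probability $T^{-\theta+o(1)}$ by (3), and it is independent of the other two. The second fails with probability at most $\Phi(\bar x)(\ell+nT^{-\theta+o(1)})=o(1)$. The sum in the third has mean $o(\xi n)$, because $\theta/\nu>1-\beta/b>(1-\beta)_+/b$.

Thus $\Pr[W]=T^{-\theta+o(1)}$. Moreover, $W$ is independent of $\mathcal H_t$, $V_t$ and the type of user $t$, taken jointly. It suffices to show that $N_t\ge\xi n/5$ on $V_t\cap W$.

Let $t'=t$ if a contender contributed before $t$, and $t'=t+\ell$ otherwise. By Lemma 5(a), applied to $i_1$ or to $t$ respectively, all rounds after $t'$ are calm. Applied to arm $t$ with $y=\bar x/L$, it also gives
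$$\Lambda(t',n]\le(1-\xi/2)\tau .$$
By Lemma 4, no other contender reaches $S$ displays by round $n$. Similarly, no arm $j>t+\ell$ with $Z_j>\tau$ takes off by then.

Since $n\bar x^b=\tau$, at most $(1-\xi/3)n$ rounds of $(t',n]$ have level above $(1-2/L)\bar x$. Consider the remaining rounds of this interval. By (2), a non-contender $j$ wins at most $d_j$ of them. Another contender wins at most $S=d_j$. An arm $j>t+\ell$ with $Z_j>\tau$ wins at most $D_j$. So the other arms win at most $\xi n/10$ of these rounds in total.

Since $t'=o(\xi n)$, arm $t$ wins at least $\xi n/5$ rounds. The last assertion follows because a user who declines in equilibrium would have received expected exposure at most $\overline c$. □

### Proof of Lemma 7

Let $\sigma$ be the first closed round $t\le T^\alpha$ that does not satisfy $i_1<t<i_1+\ell$. Put $\sigma=\infty$ if there is none.

Among the contenders contributed before $\sigma$, *mark* the first $\ell+1$. Also mark each one whose $Z$ is smaller than that of all its predecessors. Let $\mathcal B$ be the event that $\sigma<\infty$ and that either $V_\sigma$ occurs or a marked arm is not $\bar x$-lucky.

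**(a)** Fix $0<a<u-\nu\beta/b$. If $\sigma\ge T^u$, at least $T^u/2$ rounds before $T^u-\ell$ are not closed. In each such round, consider the event that an excellent user contributes, is $(\bar x/L)$-lucky, and has $Z\le\lambda_a$. Her decision is independent of her tape, so this event has probability at least $T^{-\nu\beta/b-a-o(1)}$ given the past. It therefore occurs at least once, outside a negligible event. Apply Lemma 5(a) to this arm, and let $a$ approach $u-\nu\beta/b$. Uniformity follows from that in (3).

**(b)** Here $V_\sigma$ fails, so a contender has contributed before $\sigma$. By the definitions of $\sigma$ and $\mathcal B$, we have $i_1\le\sigma-\ell$, and $i_1$ is lucky. Hence all rounds after $i_1+\ell$ are calm, and some contributed contender $j<\sigma$ has $R_j(\sigma)\le\lambda_\theta$.

If $j$ is marked, apply Lemma 5(a) to it. Otherwise $j>i_1+\ell$, and some marked $i<j$ has $Z_i\le Z_j$. Lemma 5(a) for $i$ and Lemma 4(a) for $j$ give
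$$\Lambda(j,r]\lesssim Z_j+r\bar x^b,\qquad Z_j-R_j(\sigma)\lesssim\Lambda(j,\sigma].$$
Adding these yields $\Lambda(\sigma,r]\lesssim\lambda_\theta+r\bar x^b=(1+r/n)\lambda_\theta$.

**(c)** The event $\{\sigma=t\}$ is determined by $\mathcal H_t$. Theorem 6 therefore gives $\Pr[\sigma<\infty,\,V_\sigma]\le T^{\theta-\nu+o(1)}$.

The tapes of successive contributed contenders are i.i.d., since no decision depends on the user's own tape. The $m$-th of them sets a record for $Z$ with probability $1/m$, and luck is independent of $Z$. So some marked arm is unlucky with probability at most $(\ell+2+L)\,\bar x^{1-1/b}T^{o(1)}=T^{-\nu(b-1)/b^2+o(1)}$.

With hidden votes, the tapes are independent of all types and decisions, and $V_t$ is a function of $\mathcal H_t$ and the tapes. Both estimates then hold conditionally as well.

**(d)** Until a contender contributes, $\Pr[V_t\mid\mathcal H_t]=1$. By Theorem 6, no such round $t\le T^\alpha$ is closed. Hence $i_1\le T^u$ outside a negligible event. Lemma 5(b) gives $\mathbb E\Lambda(T^u,n]\le T^{o(1)}$. By Hölder's inequality, $\sum_{T^u<r\le n}M_r\le n^{1-1/b}\Lambda(T^u,n]^{1/b}$, and Jensen's inequality completes the proof. □

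### Proof of Theorem 10

**Lower bound.** Fix a small $\eta>0$ and an admissible triple $(1,1-\eta,\theta)$. Put $r=T^{1-\eta}$ and $z=T^{-1/b-2\eta}$.

Let $j=T^u\in[T^{1/b+\eta},r]$. Outside $\mathcal B$, Lemma 7 shows that $(j,r]$ is $\min\{u-1/b,\theta\}$-quiet. So the probability that some arm with gap at most $z$ takes off by round $r$ is at most
$$\Pr[\mathcal B]+zT^{o(1)}\Big(T^{1/b+\eta}+\sum_jT^{1/b}/j+T^{1-\theta}\Big)=o(1).$$
With probability $1-o(1)$, these arms thus receive $O(Srz)=o(r)$ displays by round $r$. The regret is therefore $\Omega(rz)=\Omega(T^{1-1/b-3\eta})$.

**Upper bound.** Let votes be hidden. For a triple with $\nu=1$, Lemma 4 and the conditional form of Lemma 7 give
$$h_j\le T^{o(1)}\cdot\begin{cases}T^{1/b}/j+T^{1/b-\alpha}&\text{if }\sigma\ge j,\\ T^{-g\theta}+T^{-\mu}&\text{if }\sigma<j.\end{cases}\tag{6}$$
Suppose that $h_j\le\bar h_j$, where $\bar h_j$ is determined by $\mathcal H_j$. Since $x_j$ is independent of $\mathcal H_j$ and $\Phi(x)=O(x)$, user $j$ adds at most $T^{o(1)}\mathbb E\bar h_j^2$ to the bound of Lemma 8. We suppress factors $T^{o(1)}$ below.

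*The case $b\ge2$.* Take $\alpha=3/(2b)$ and $\theta=1-1/(2b)$. Then $\mu=1/(2b)\le g\theta$. By (6) we may take $\bar h_j=\min\{1,T^{1/b}/j\}+T^{-1/(2b)}$. The squares sum to $O(T^{1/b}+T^{1-1/b})=O(T^{1-1/b})$. Lemma 7(d), with $u$ approaching $1/b$, gives the same bound for $\mathbb E\sum_rM_r$.

*The case $1.9\le b<2$.* Here $g>0.46$ and $1-1/b>0.47$. Apply Lemma 7 twice:

- to $(1,\,0.9,\,0.75)$, obtaining $\sigma$ and $\mathcal B$ with $\mu>0.249$;
- to $(0.65,\,0.47,\,0.48)$, obtaining an event $\mathcal B'$ with exponent $\mu'>0.16$.

Put $t_0=T^{0.47}$, $t_1=T^{0.58}$ and $t_2=T^{0.65}$. Part (d), used on $(t_0,t_2]$ and on $(t_2,T]$, bounds $\mathbb E\sum_rM_r$ by $t_0+T^{1-1/b}$. Users $j\le t_0$ add at most $t_0$. Three groups remain.

1. *Users in $(t_0,t_1]$.* Outside $\mathcal B'$, the interval $(t_0,t_2]$ is $0.12$-quiet, since $0.47-0.65/b$ and $0.48g$ both exceed $0.12$. Outside $\mathcal B$, the interval $(t_2,T]$ is $0.12$-quiet, since $0.65-1/b$ and $0.75g$ both exceed $0.12$. Outside both events, $(t_0,T]$ is $0.055$-quiet, because $0.12g>0.055$. So $h_j\le T^{-0.055}$, and these users add at most $T^{0.58-0.11}=T^{0.47}$.

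2. *Users after $t_1$, when $\sigma\ge t_1$.* By Lemma 7(a), $(t_1,T]$ is $0.05$-quiet even on $\mathcal B$. Given all types and decisions, $Z_j$ is independent of $\mathcal B$ for $j>\sigma$. So the term $T^{-\mu}$ in (6) improves to $T^{-\mu-0.05}$, and $h_j\le T^{1/b}/j+T^{-0.29}$. These users add at most $T^{2/b-0.58}+T^{0.42}$. This is $O(T^{1-1/b})$ because $3/b<1.58$.

3. *Users after $t_1$, when $\sigma<t_1$.* By (6), they add at most $\Pr[\sigma<t_1]\,T^{0.502}$. Outside $\mathcal B\cup\mathcal B'$, Lemma 7(b) supplies an arm $i<\sigma$ with $x_i\le T^{-1/b}$ and $R_i(\sigma)\le\lambda_{0.75}$. Either $i\le t_0$, or Lemma 4(a) gives
$$Z_i\le(1+o(1))(\lambda_{0.12}+\lambda_{0.75})\le\lambda_{0.09}.$$
The last step uses $(0.09/0.12)^{0.9}+(0.09/0.75)^{0.9}<0.93$. A union bound now gives
$$\Pr[\sigma<t_1]\le T^{-0.16}+T^{0.47-1/b}+T^{0.58-0.09-1/b}=O(T^{0.49-1/b}).$$
These users therefore add $O(T^{0.992-1/b})$.

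Every term is at most $T^{1-1/b+o(1)}$. □

### Proof of Lemma 11

No round is closed, so $\sigma=\infty$, and the proof of Lemma 7(a) does not use equilibrium. Take $\eta$, $r$ and $z$ as in the lower bound above. As there, arms with gap at most $z$ receive $o(r)$ displays by round $r$, with probability $1-o(1)$.

Let $X$ be the number of distinct arms displayed by round $r$. Whether arm $j$ is among them is independent of $x_j$. This has two consequences. First, the regret is $\Omega(\mathbb EX)$. Second, by (2), the expected number of rounds up to $r$ won at level at most $z/2$ by arms with gap above $z$ is at most
$$\mathbb EX\cdot\mathbb E[2L^5/x;\ x>z]=T^{o(1)}\,\mathbb EX .$$

If $\mathbb EX\ge rT^{-\eta}$, the regret is $\Omega(T^{1-2\eta})$. Otherwise, with probability $1-o(1)$, at least $r/4$ rounds of $(r/2,r]$ have level above $z/2$. Then
$$\Lambda(r/2,r]\ge\Lambda_0:=(r/4)(z/2)^b=\Omega(T^{-(2b+1)\eta}).$$
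Since $H_{0,0}(y)\ge y^b$, every arm $j\le r/2$ with $e_{j,0}<\Lambda_0$ is displayed. Hence $\mathbb EX=\Omega(T^{1-(2b+2)\eta})$. As $\eta$ was arbitrary, the lemma follows. □
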